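# The Cost of Rare Indels in Phylogenetic Reconstruction at and Beyond the Critical Substitution Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds on the sequence length needed to reconstruct a complete $d$-ary evolutionary tree with $n$ leaves from binary sequences that undergo substitutions, insertions and deletions. Suppose the maximal substitution probability is a constant above the Kesten–Stigum threshold, so that $n^{\kappa+o(1)}$ sites are needed without indels, and allow indels with probability up to $1/\log^2 n$.

1. If on each edge all sites have the same indel probabilities, the required length is $n^{2\kappa+o(1)}$.
2. If these probabilities may vary from site to site in an unknown way, the required length is $\exp(n^{\kappa+o(1)})$.

We give algorithms that attain both exponents. At the threshold itself, in the second model, polylogarithmic length forces the indel probability to be at most $(\log n)^{-2+o(1)}$. This is essentially the rate assumed by Andoni, Braverman and Hassidim. The lower bounds use no deletions, and insertions on only two edges.

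## 1 Introduction

In *phylogenetic reconstruction* we see the sequences of living species and want to recover the tree along which they evolved. When the only mutations are substitutions, the sequences come aligned and every site is an independent sample. Insertions and deletions (*indels*) hide the alignment. We ask how much additional data this costs.

We use the model of Andoni, Braverman and Hassidim [ABH10]. The tree is complete and $d$-ary, with depth $h\ge2$ and $n=d^h$ labeled leaves. The root holds a uniform string in $\{\pm1\}^k$. Along an edge $e$, three things can happen to the site at position $t$ of the parent:

1. Substitution: its sign changes, with probability $p_s(e)$.
2. Deletion: it is removed, with probability $p_d(e,t)$.
3. Insertion: a new uniform bit is placed just after it, with probability $p_i(e,t)$.

All these events are independent. The parameters are fixed in advance and satisfy
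$$P_{\min}\le p_s(e)\le P_{\rm subs},\qquad p_i(e,t),\,p_d(e,t)\le P_{\rm id}\le 1/2 .$$
An algorithm gets the leaf sequences and the numbers $d,k,P_{\min},P_{\rm subs},P_{\rm id}$. It *succeeds with probability $\pi$* if, for every tree and every admissible choice of parameters, it outputs the tree with probability at least $\pi$.

In the *uniform model*, $p_i$ and $p_d$ do not depend on $t$. This is the model stated in [ABH10]. In the *bounded model* they may depend on $t$. The bounded model is an extension, suggested by the analysis of complete trees in [ABH10], where the indel probabilities enter only through the bound $P_{\rm id}$ (Lemmas 4.1 and 4.2 there).

Without indels, the required length changes from logarithmic to polynomial at the Kesten–Stigum threshold [Mos03, Mos04, DMR06]
$$P^\star=\frac12-\frac1{2\sqrt d}.$$
With indels, [ABH10] show that $O(\log^2 n)$ sites suffice when $P_{\rm id}\le\epsilon/\log^2n$ and $P_{\rm subs}$ is sufficiently far below $P^\star$. They point to two possible improvements: their analysis does not reach $P^\star$, and they conjecture that the right bound on $P_{\rm id}$ is $O(1/\log n)$.

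We show that in the bounded model no algorithm for polylogarithmic sequences can make both improvements at once. We also show that beyond $P^\star$, even indels of probability $\epsilon/\log^2 n$ are expensive in both models.

### 1.1 Related Work

Daskalakis and Roch [DR13] reconstruct trees with indels from sequences of polynomial length. Ganesh and Zhang [GZ19] obtain polylogarithmic length up to the Kesten–Stigum threshold. They allow constant, nearly balanced indel probabilities, and assume discretized edge lengths. In both papers the indel rates are constant along the sequence, so that the shifts caused by indels concentrate.

The two standard lower bounds do not involve alignment. The polynomial bound of Mossel [Mos03, Mos04] for $P_{\rm subs}>P^\star$ holds with no indels at all. The other bound, observed in [ABH10, GZ19], is that too many deletions leave the leaves empty. There are also impossibility results for particular statistics, such as sequence lengths [FLR20]. Our bounds apply to all algorithms, and their excess over the substitution-only case comes entirely from the unknown alignment. We know of no earlier bound of this kind.

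The closest work in method is that of Arias-Castro, Candès, Helgason and Zeitouni [ACHZ08] on detecting a hidden path in a Gaussian lattice (see also [CZ18]). They reduce that problem to counting the intersections of two random paths, and show that a worst-case path is much harder to detect than a random walk. Our two lower bounds are counterparts of these two cases. Their worst-case paths are the unpredictable paths of [BPP98], in the version of Häggström and Mossel [HM98], where the drift is a sum of independent terms over dyadic scales. We use that construction with different amplitudes and a different analysis.

Our algorithm combines known ideas: block sums [DR13], weighted averages over subtrees [Roc08, GZ19], estimated weights [MRS13], and the four point condition. Its purpose is to show that the lower bounds are nearly tight.

### 1.2 Our Results

Let
$$\theta=1-2P_{\rm subs},\qquad \lambda=d\theta^2,\qquad K=\Big(\sum_{i=0}^h\lambda^{-i}\Big)^2 .$$
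We fix $d\ge2$, $P_{\min}>0$ and $\theta_0>0$, and assume $\theta\ge\theta_0$. The constants $c,C>0$ depend only on these three numbers. Both $P_{\rm subs}$ and $P_{\rm id}$ may depend on $n$. Logarithms are in base 2.

For fixed $P_{\rm subs}<P^\star$ we have $K=O(1)$. At $P^\star$ we have $K=(h+1)^2$. For fixed $P_{\rm subs}>P^\star$ we have $K=\Theta(n^\kappa)$, where $\kappa=2\log_d(1/\lambda)$.

**Theorem 1.1** *In the uniform model, an algorithm that succeeds with probability $2/3$ requires*
$$k\ge c\,(K+P_{\rm id}K^2).$$

**Theorem 1.2** *In the bounded model, an algorithm that succeeds with probability $2/3$ also requires*
$$\log(2k)\ge \frac{c\,P_{\rm id}K}{\log^2(2+P_{\rm id}K)} .$$

**Theorem 1.3** *Let $h$ be large enough and $P_{\rm id}\le1/h^2$. There is an algorithm, polynomial in $n$ and $k$, which succeeds with probability $1-1/n$*

1. *in the uniform model, if $k\ge Ch^{13}(K+P_{\rm id}K^2)$;*
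2. *in the bounded model, if $k\ge Ch^6K\exp(Ch^6P_{\rm id}K)$.*

Up to powers of $\log n$, the length needed without indels is thus $K$. A sequence of that length suffers up to about $P_{\rm id}K$ indels per edge. The algorithm of [ABH10] operates with less than one expected indel per edge. Once $P_{\rm id}K$ is large, the required length grows by a factor that is linear in $P_{\rm id}K$ in the uniform model and exponential in the bounded model.

**Corollary 1.4** *Fix $0<\epsilon\le1$.*

1. *Let $P_{\rm subs}\in(P^\star,1/2)$ be fixed and $P_{\rm id}=\epsilon/\log^2n$. The optimal sequence length is:*

| No indels | Uniform model | Bounded model |
|---|---|---|
| $n^{\kappa+o(1)}$ | $n^{2\kappa+o(1)}$ | $\exp(n^{\kappa+o(1)})$ |

2. *Let $P_{\rm subs}=P^\star+(\ln h)/h$ and $P_{\rm id}=\epsilon/\log^2n$. Polylogarithmic length suffices in the uniform model, while no polynomial length suffices in the bounded model.*
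3. *Let $P_{\rm subs}=P^\star$. In the bounded model, polylogarithmic length forces*
$$P_{\rm id}=O\!\left(\frac{\log\log n\,(\log\log\log n)^2}{\log^2n}\right),$$
*and $P_{\rm id}=\epsilon/\log n$ forces $k\ge n^{\Omega(1/(\log\log n)^2)}$.*

Each part follows by substituting $K$ into the theorems. In part 2 we have $\lambda^{-h}=h^{4\sqrt d+o(1)}$, so $K$ is polylogarithmic and $P_{\rm id}K\ge h^9$ for large $h$.

Our lower bounds give nothing for a fixed $P_{\rm subs}<P^\star$. At $P^\star$ we do not determine the largest $P_{\rm id}$ that permits polylogarithmic length in the bounded model. The theorems place it between $h^{-8}$ and $h^{-2+o(1)}$.

## 2 Preliminaries

We write $p=P_{\rm id}$. For vertices $u,v$, let $\Theta_{uv}$ be the product of $1-2p_s(e)$ over the path from $u$ to $v$. The constants $c,C$ may change from line to line.

A *channel* maps a uniform bit $\sigma\in\{\pm1\}$ to an output $Y$ in a finite set. Let $m(y)=\mathbb E[\sigma\mid Y=y]$, so that $\Pr(y\mid\sigma)=\Pr(y)(1+\sigma m(y))$. All our channels are *symmetric*, meaning that $m(Y)$ and $-m(Y)$ have the same law. The *strength* of the channel is $\eta=\mathbb E\,m(Y)^2$.

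The next lemma is a standard information percolation bound (compare [EKPS00, PW20]).

**Lemma 2.1**

1. *Flipping the input of a channel with probability $P_{\rm subs}$ multiplies its strength by $\theta^2$.*
2. *Apply channels of strengths $\eta'$ and $\eta''$ independently to the same bit. The combined strength $\eta$ satisfies $1-\eta\ge(1-\eta')(1-\eta'')$. In particular, $\eta\le\eta'+\eta''$.*
3. *Consider a complete $d$-ary tree of height $j$, with substitution probability $P_{\rm subs}$ on each edge and no indels. The channel from the root bit to the leaf bits has strength $\eta_j\le 2d/\sum_{i=0}^j\lambda^{-i}$.*

**Proof:** In part 1, $m$ is multiplied by $\theta$.

In part 2, the pair of outputs has density $1+m'm''$ with respect to the product of its marginals, and the posterior mean is $(m'+m'')/(1+m'm'')$. Taking expectation under the product law,
$$1-\eta=\mathbb E\,\frac{(1-m'^2)(1-m''^2)}{1+m'm''},$$
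where terms with $|m'm''|=1$ count as zero. Averaging over the sign of $m'$ replaces $1/(1+m'm'')$ by $1/(1-m'^2m''^2)\ge1$.

For part 3, put $x=\theta^2\eta_j$. The first two parts give
$$\eta_{j+1}\le1-(1-x)^d\le x\big(1+(d-1)(1-x)\big)\le dx(1-x/2).$$
Hence $1/\eta_{j+1}\ge1/(\lambda\eta_j)+1/(2d)$, and we induct from $\eta_0=1$. ■

We use two published inequalities. Ball [Bal89] proved that a central section of the unit cube of codimension $r$ has volume at most $2^{r/2}$. By Brunn's principle, parallel sections are no larger. Gram–Schmidt orthogonalization then gives the following form.

**Fact 2.2** *Let $\xi$ be uniform in $[-\frac12,\frac12]^m$. Let $A_1,\dots,A_r\in\mathbb R^m$, where $A_i$ has distance $\delta_i>0$ from the span of the preceding vectors. Then $(\langle A_i,\xi\rangle)_{i\le r}$ has density at most $2^{r/2}/\prod_i\delta_i$.*

**Fact 2.3** ([DW20, Theorem 1]) *A sum of independent Bernoulli variables, each of mean at most $1/2$ and of total mean $\mu$, equals $z$ with probability at most $2e^{-\mu}\mu^z/z!$.*

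## 3 Overview of Techniques

To place a subtree near the root, an algorithm must detect a dependence between its leaves and the remaining leaves. Each side sees a site on the connecting edge through a channel of strength $O(K^{-1/2})$. A site therefore contributes about $1/K$ units of evidence, provided we know where it is on both sides.

Insertions on the connecting edge hide this location. A second moment calculation shows that what matters is the number of sites on which two independent random alignments agree. We call these sites *collisions*. Reconstruction needs about $K$ of them.

Without indels there are $k$ collisions. With uniform insertions the shift is a random walk, and there are about $\sqrt{k/p}$. In the bounded model we let the insertion probability fluctuate at all scales, which reduces the count to roughly $(\log k)/p$.

This last estimate is the main difficulty, because it is needed for all moments. Bounding collisions one at a time from left to right, as in [ACHZ08], gives $\log^2k$ in place of $\log k$. That would halve the exponent $\kappa$ in the last column of Corollary 1.4. We instead bound all collisions jointly, treating the gaps between them from longest to shortest. A short gap between two long ones can then draw randomness from any intermediate scale. We choose the amplitudes so that every long range of scales contains a strong one.

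Section 4 counts collisions, and Section 5 derives the lower bounds. Sections 6 and 7 prove Theorem 1.3.

## 4 Collisions of Random Alignments

An *insertion process* is a random sequence $S=(S_0,\dots,S_k)$ with $S_0=0$ and increments in $\{0,1\}$. It inserts a uniform bit after site $t$ when $S_t>S_{t-1}$. Let $S'$ be an independent copy of $S$, and set
$$Q_r=\sum_{0<t_1<\dots<t_r=k}\Pr\big(S_{t_i}=S'_{t_i}\text{ for all }i\big).$$
The last point is fixed at $k$ because the algorithm sees the length of the sequence.

**Definition 4.1** *For $M\ge1$, the process has* effective length at most $M$ *if there is a set $Z$ of integers such that $\Pr(S_k\in Z)\ge0.99$ and*
$$|Z|\,Q_r\le 10^{4r}M^{r-1}\quad\text{for all }r\ge1 .$$

**Lemma 4.2** *Let $0<p\le1/2$ and $L=\lfloor\log k\rfloor+1$.*

1. *The process with no insertions has effective length at most $k$.*
2. *For some $q\in\{0,p\}$, independent insertions with probability $q$ have effective length at most $\sqrt{k/p}$.*
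3. *There is a random vector $q\in[0,p]^k$ with the following property. The process that draws $q$, and then inserts after each site $t$ independently with probability $q_t$, has effective length at most $L(1+\log L)^2/p$.*

### Proof of Lemma 4.2

For part 1, take $Z=\{0\}$ and note that $Q_r=\binom{k-1}{r-1}$. If $pk<1$, then $k\le\min(\sqrt{k/p},1/p)$, so $q=0$ settles the other two parts. Assume from now on that $pk\ge1$.

Write $t_0=0$, and call $g_i=t_i-t_{i-1}$ the *gaps*. The largest gap is at least $k/r$. The probability that two independent copies of a random vector agree is at most the largest atom of its law.

For part 2, take $q=p$. Every atom of $\mathrm{Bin}(g,p)$ is at most $(pg)^{-1/2}$. Choosing the index of the largest gap and summing over the other gaps gives
$$Q_r\le r\sqrt{\frac r{pk}}\;\Big(2\sqrt{k/p}\Big)^{r-1}.$$
Let $Z$ be the set of integers within $10\sqrt{pk}$ of $pk$. Then $|Z|\le21\sqrt{pk}$, and Chebyshev's inequality gives $\Pr(S_k\in Z)\ge0.99$. This proves part 2.

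We now construct the vector of part 3. For $1\le j\le L$, let $\nu(j)$ be the largest power of two dividing $j$. Put
$$W=\sum_{j=1}^L\nu(j)\le L(1+\log L),\qquad \alpha_j=\frac{p\,\nu(j)}{2W}.$$
The *cells of level $j$* are the real intervals $(m2^{j-3},(m+1)2^{j-3}]$ with $m\in\mathbb Z$. Let $I_j(s)$ be the cell of level $j$ containing $s$.

Take independent uniform variables in $[-\frac12,\frac12]$: one variable $\xi_0$, and one variable $\xi_I$ for each cell $I$ that meets $(0,k]$. Define
$$\rho(s)=\frac p2+\frac p2\,\xi_0+\sum_{j=1}^L\alpha_j\,\xi_{I_j(s)},\qquad \Lambda(t)=\int_0^t\rho(s)\,ds,\qquad q_t=\Lambda(t)-\Lambda(t-1).$$
Since $\sum_j\alpha_j=p/2$, we have $0\le q_t\le p$. We can write $\Lambda(t)=pt/2+\langle A_t,\xi\rangle$. The vector $A_t$ has entry $pt/2$ at $\xi_0$, and entry $\alpha_j|I\cap(0,t]|$ at a cell $I$ of level $j$.

Fix $t_1<\dots<t_r=k$. Order the indices $1,\dots,r$ by decreasing gap, breaking ties from left to right. Form their *Cartesian tree*: its root $i_*$ is the first index in this order, and its two subtrees are built recursively from the indices to the left and to the right of $i_*$. Let $\pi(i)$ be the parent of $i$.

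The *scale* of a gap $g$ is $j(g)=\lfloor\log g\rfloor+1\in[1,L]$. For $i\ne i_*$, set
$$\Delta_i=j(g_{\pi(i)})-j(g_i)\ge0 .$$

**Claim 4.3** *For $i\ne i_*$, the distance of $A_{t_i}$ from the span of the vectors $A_{t_{i'}}$ with $i'$ earlier in the order is at least $p\,g_i(\Delta_i+1)/(80W)$.*

**Proof:** Let $D=g_{\pi(i)}$. The subtree of $i$ consists of the indices strictly between some $a$ and $b$. Here $a$ is $0$ or an ancestor of $i$, and $b$ is $r+1$ or an ancestor of $i$. Every ancestor of $i$ has gap at least $D$, and every index earlier than $i$ lies outside its subtree. Therefore $0$ and all the earlier points $t_{i'}$ lie in the set
$$E=(-\infty,t_a-D]\ \cup\ \{t_a\}\ \cup\ [t_i+D,\infty).$$

Among the $\Delta_i+1$ consecutive integers from $j(g_i)$ to $j(D)$, there is a $j$ with $\nu(j)\ge(\Delta_i+1)/2$. The cells of this level have width $\omega=2^{j-3}$, and $g_i/8\le\omega\le D/4$.

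Let $J_0,J_1,J_2,J_3$ be the four consecutive cells of level $j$ with $t_i\in J_2$. Put $J=J_1\cup J_2$ and $\gamma=|J\cap(-\infty,t_a]|/\omega\in[0,2)$. Define
$$\psi=-\gamma\mathbf 1_{J_0}+\mathbf 1_{J}-(2-\gamma)\mathbf 1_{J_3},\qquad \Phi(t)=\int_{-\infty}^t\psi .$$

We check that $\Phi$ vanishes on $E$. The total integral of $\psi$ is zero, so $\Phi=0$ on $[t_i+2\omega,\infty)$. If $\gamma=0$, then $\Phi=0$ on $(-\infty,t_a]$. If $\gamma>0$, then $t_a\in J$, so $\Phi(t_a)=-\gamma\omega+\gamma\omega=0$, and $\Phi=0$ on $(-\infty,t_a-3\omega]$.

On the other hand,
$$\Phi(t_i)=|J\cap(t_a,t_i]|\ge\min(\omega,g_i)\ge g_i/8 .$$

Let $v$ be the vector whose entries at the cells $J_0,\dots,J_3$ are the values of $\psi$ there, omitting cells that do not meet $(0,k]$. All its other entries are zero. Then $\|v\|^2\le\gamma^2+2+(2-\gamma)^2\le6$. Since $\Phi(0)=0$, we have $\langle A_t,v\rangle=\alpha_j\Phi(t)$ for $0\le t\le k$. So $v$ is orthogonal to all the earlier vectors, and the distance is at least
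$$\frac{\langle A_{t_i},v\rangle}{\|v\|}\ge\frac{\alpha_jg_i}{8\sqrt6}\ge\frac{p\,g_i(\Delta_i+1)}{80W}. \qquad ■$$

**Claim 4.4** *Every atom of $(S_{t_1},\dots,S_{t_r})$ is at most*
$$2^{3r/2}\cdot\frac{2r}{pk}\prod_{i\ne i_*}\frac{80W}{p\,g_i(\Delta_i+1)} .$$

**Proof:** The entry at $\xi_0$ gives $\|A_{t_{i_*}}\|\ge pg_{i_*}/2\ge pk/(2r)$. By Claim 4.3 and Fact 2.2, the density of $(\Lambda(t_i))_i$ is at most $2^{-r}$ times the displayed quantity. Call this density bound $B$. It also holds for the increments $\mu_i=\Lambda(t_i)-\Lambda(t_{i-1})$, because the change of variables has determinant one.

Given $\xi$, the increments $S_{t_i}-S_{t_{i-1}}$ are independent Bernoulli sums with means $\mu_i$. By Fact 2.3, they take prescribed values $z_i$ with probability at most
$$\mathbb E\prod_{i=1}^r\frac{2e^{-\mu_i}\mu_i^{z_i}}{z_i!}\le2^rB\prod_{i=1}^r\int_0^\infty\frac{e^{-\mu}\mu^{z_i}}{z_i!}\,d\mu=2^rB. \qquad ■$$

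It remains to sum Claim 4.4 over $t_1,\dots,t_{r-1}$. The Cartesian tree has at most $4^r$ possible shapes, and its shape determines $i_*$ and $\pi$. Since $k/r\le g_{i_*}\le k$, the scale of the root gap has at most $r$ possible values.

Fix the shape and this scale. The other gaps determine the root gap, so it suffices to sum over them. We do so from the leaves of the Cartesian tree upwards. The sum of $1/g$ over the integers of one scale is at most 1. Hence, whatever the scale $j$ of the parent,
$$\sum_{g:\ j(g)\le j}\frac1{g\,(j-j(g)+1)}\le\sum_{\Delta=0}^{L-1}\frac1{\Delta+1}\le1+\log L .$$
With $M=L(1+\log L)^2/p$, we obtain
$$Q_r\le\frac{2r^2\,12^r}{pk}\,(80M)^{r-1}.$$

Take $Z=\{0,\dots,\lfloor100pk\rfloor\}$. Markov's inequality gives $\Pr(S_k\in Z)\ge0.99$. Since $|Z|\le101pk$ and $r^2\le4^{r-1}$, we have $|Z|Q_r\le2424\,(3840M)^{r-1}$. This proves part 3. ■

## 5 Few Collisions Hide the Tree

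We first consider a single edge. Let $x\in\{\pm1\}^k$ be uniform, and obtain $x'$ from $x$ by an independent insertion process $S$. Obtain $Y$ by passing each bit of $x$ independently through a channel of strength $\eta$. Obtain $Y'$ from $x'$ in the same way, with a channel of strength $\eta'$.

**Lemma 5.1** *There is an absolute constant $c_0>0$ such that the following holds. If $S$ has effective length at most $M$ and $\eta\eta'M\le c_0$, then the law of $(Y,Y')$ is within total variation distance $0.02$ of the product of its marginals.*

**Proof:** Put $\beta=\eta\eta'\le1$. Let $\mathbb E_z$ denote expectation when $Y$ and $Y'$ consist of $k$ and $k+z$ mutually independent channel outputs. The product of the marginals is the mixture of these laws, with weights $\Pr(S_k=z)$.

Site $t$ of $x$ lands at position $f(t)=t+S_{t-1}$ of $x'$. Given $S$, with $S_k=z$, the density of $(Y,Y')$ with respect to the $z$th law is
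$$\mathcal L_S=\prod_{t=1}^k\Big(1+m(Y_t)\,m'(Y'_{f(t)})\Big).$$

Let $S'$ also end at $z$, and let $f'$ be its position map. Expand $\mathcal L_S\mathcal L_{S'}$ as a sum over pairs of subsets $T,T'\subseteq\{1,\dots,k\}$. The variables $m(Y_t)$ and $m'(Y'_s)$ are independent with mean zero. So a term has zero expectation unless $T=T'$ and $f(T)=f'(T)$. Since $f$ and $f'$ are increasing, they then agree pointwise on $T$, and the term has expectation $\beta^{|T|}$. Therefore
$$\mathbb E_z[\mathcal L_S\mathcal L_{S'}]=(1+\beta)^{1+V},\qquad V=\#\{0<t<k:\ S_t=S'_t\}.$$

Let $G_z=\mathbb E_S[(\mathcal L_S-1)\mathbf 1_{S_k=z}]$. For independent $S,S'$ we have $\mathbb E\big[\binom V{r-1}\mathbf 1_{S_k=S_k'}\big]=Q_r$. Hence
$$\Psi:=\sum_z\mathbb E_zG_z^2=\mathbb E\Big[\big((1+\beta)^{1+V}-1\big)\mathbf 1_{S_k=S'_k}\Big]=\beta Q_1+(1+\beta)\sum_{r\ge2}\beta^{r-1}Q_r .$$
If $10^4\beta M\le1/2$, Definition 4.1 gives $|Z|\Psi\le5\cdot10^8\beta M$.

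The total variation distance is $\frac12\sum_z\mathbb E_z|G_z|$. For $z\notin Z$ we use $\mathbb E_z|G_z|\le2\Pr(S_k=z)$, and for $z\in Z$ we use Cauchy–Schwarz. The distance is at most $0.01+\frac12\sqrt{|Z|\Psi}$, which is at most $0.02$ when $c_0$ is small enough. ■

**Proof of Theorems 1.1 and 1.2:** Let $a,b$ be distinct children of the root, let $u$ be a child of $a$, and let $v$ be a child of $b$. Give every edge substitution probability $P_{\rm subs}$. On the edges $(a,u)$ and $(b,v)$, run independent copies of a process from Lemma 4.2, of effective length at most $M$. There are no other indels.

This instance is a mixture of admissible parameter choices, so a successful algorithm must succeed on it. Let $Y_u$ and $Y_v$ be the data at the leaves below $u$ and $v$, and let $Y_0$ be the data at the remaining leaves.

Suppose for a moment that $(b,v)$ has no insertions, and apply Lemma 5.1 to the sequence at $a$. An inserted uniform bit stays uniform when flipped, so we may perform the insertions on $(a,u)$ before the substitutions. Thus $Y_u$ plays the role of $Y'$, with $\eta'\le\eta_{h-2}$.

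The pair $(Y_0,Y_v)$ plays the role of $Y$. By reversibility we may regard $a$ as the root. The leaves in question belong to $d^2-1$ subtrees of height $h-2$, so parts 1 and 2 of Lemma 2.1 give $\eta\le d^2\eta_{h-2}$. By part 3 and the bound $\theta\ge\theta_0$,
$$\eta\eta'\le d^2\eta_{h-2}^2\le C/K .$$
Consequently, if $M\le cK$, then $Y_u$ and $(Y_0,Y_v)$ are within distance $0.02$ of being independent.

Restoring the insertions on $(b,v)$ amounts to inserting independent sites into $Y_v$ at independently chosen positions. This cannot increase the distance. By symmetry, $Y_v$ and $Y_0$ are also within $0.02$ of being independent. So $(Y_0,Y_u,Y_v)$ is within $0.04$ of the product of its three marginals.

Now exchange the subtrees of $u$ and $v$, together with their leaf labels. The result is a different tree, even as an unrooted tree. The product law is unchanged, because $Y_u$ and $Y_v$ have the same marginal. The data distributions of the two trees are therefore within distance $0.08$, and no algorithm can identify both trees with probability $2/3$.

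It follows that success requires $M>cK$ for every available process. Parts 1 and 2 of Lemma 4.2 are available in the uniform model. They give $k\ge cK$ and $k\ge c^2pK^2$, which proves Theorem 1.1.

In the bounded model, part 3 gives $L(1+\log L)^2\ge cpK$. Either $L\ge pK$, or $1+\log L\le2\log(2+pK)$. Since $L\le\log(2k)$, Theorem 1.2 follows in both cases. ■

## 6 Finding Siblings from Blocks

We turn to Theorem 1.3, and assume that $h$ is large.

The *history* is the record of all insertions and deletions. A *column* is a root site or an inserted site, together with all its copies. Given the history, the columns are independent, and each follows the substitution-only process on a connected part of the tree.

A *blocking* gives each leaf $u$ intervals of positions $B_{u,1},\dots,B_{u,N}$, which depend only on the length of its sequence. It also specifies nominal lengths $\ell_1,\dots,\ell_N$. It is *$\delta$-good* for a history if:

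1. No column meets two blocks $B_{u,i}$ and $B_{u',i'}$ with $i\ne i'$.
2. For all $i$ and all leaves $u,u'$, possibly equal, the number of columns that meet both $B_{u,i}$ and $B_{u',i}$ lies between $(1-\delta)\ell_i$ and $(1+\delta)\ell_i$.

**Lemma 6.1** *For every constant $C_1$ there is a constant $C_2$ such that the following holds for large $h$. Condition on a history for which a blocking with $N=\lceil C_2h^4K\rceil$ blocks is $(C_1/h)$-good. Then the tree can be recovered in polynomial time with probability at least $1-1/(2n)$.*

**Proof:** Set $\delta=C_1/h\le1/4$, $R=e^{8C_1}\sqrt K$ and $\tau=\delta/R$. Let $X_{u,i}$ be the sum of the bits in $B_{u,i}$, divided by $\sqrt{\ell_i}$. For nonnegative weights $w,w'$ on the leaves, define
$$X_i(w)=\sum_uw(u)X_{u,i},\qquad \Gamma(w,w')=\sum_{u,u'}w(u)w'(u')\Theta_{uu'},\qquad s(w)^2=\Gamma(w,w).$$
Different indices $i$ give independent variables, and $\mathbb E\,X_i(w)X_i(w')$ is within a factor $1\pm\delta$ of $\Gamma(w,w')$.

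*Estimating $\Gamma$.* The expected product of any four leaf bits is either zero or the product of the two covariances in some pairing. For four bits of one column, this holds because four vertices of a tree can be paired by edge-disjoint paths. All covariances are nonnegative, so
$$\mathbb EX_i(w)^4\le3\big(\mathbb EX_i(w)^2\big)^2\le12\,s(w)^4 .$$
Thus $X_i(w)X_i(w')$ has variance at most $12s(w)^2s(w')^2$.

A *batch* consists of $Ch$ groups of $\lceil100/\tau^2\rceil$ blocks each. Let $\hat\Gamma(w,w')$ be the median, over the groups, of the group average of $X_i(w)X_i(w')$. By Chebyshev's inequality and a Chernoff bound, for fixed $w,w'$,
$$|\hat\Gamma(w,w')-\Gamma(w,w')|\le\delta\,\Gamma(w,w')+\tau\,s(w)s(w') \tag{1}$$
except with probability $n^{-4}$. The $h$ batches that we need contain $O(h^4K)$ blocks.

*The algorithm.* Each reconstructed vertex $v$ carries weights $w_v$ on the leaves below it. A leaf gives itself weight 1. We abbreviate $w_v$ to $v$ inside $\Gamma$ and $\hat\Gamma$. For $j=0,\dots,h-1$:

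1. Using a fresh batch, compute $\hat\Gamma(v,v')$ for all vertices $v,v'$ of height $j$. Set
$$\hat s_v=\hat\Gamma(v,v)^{1/2},\qquad \Gamma^\pm(v,v')=\max\{0,\ \hat\Gamma(v,v')\pm2\tau\hat s_v\hat s_{v'}\}.$$
2. Declare $v,v'$ siblings unless two other distinct vertices $x,y$ of height $j$ satisfy
$$(1-\delta)^2\,\Gamma^-(v,x)\,\Gamma^-(v',y)>(1+\delta)^2\,\Gamma^+(v,v')\,\Gamma^+(x,y). \tag{2}$$
3. Give each class of siblings a parent $z$, with weights $w_z=\sum_vw_v/\hat s_v$, summed over the class.

The weights in each round are independent of the batch used in that round. So (1) holds for all the estimates except with probability $hn^{-2}\le1/(2n)$. Assume that it does.

Write $s_v=s(w_v)$ and $a_v=\sum_uw_v(u)\Theta_{vu}$. Define
$$R_0=1,\qquad R_{j+1}=1+(1+8\delta)R_j/\lambda,$$
so that $R_j\le R$ for $j\le h$. We show by induction that the vertices of height $j$ are correct and satisfy $s_v^2\le R_ja_v^2$. This is clear for the leaves.

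*The siblings are correct.* For distinct $v,v'$ of height $j$, we have $\Gamma(v,v')=a_va_{v'}\Theta_{vv'}$. By (1), $|\hat s_v^2-s_v^2|\le2\delta s_v^2$. At the pair $(v,v')$ it follows that
$$\Gamma^-\le(1+\delta)\Gamma,\qquad\Gamma^+\ge(1-\delta)\Gamma,\qquad|\Gamma^\pm-\Gamma|\le\delta\Gamma+4\tau s_vs_{v'}\le5\delta a_va_{v'} .$$

If $v,v'$ are siblings, then $\Theta_{vx}\Theta_{v'y}\le\Theta_{vv'}\Theta_{xy}$ for all other $x,y$. The first two inequalities then rule out (2).

Otherwise, take $x$ to be a sibling of $v$ and $y$ a sibling of $v'$. Then
$$\Theta_{vx}\Theta_{v'y}\ge\theta_0^4,\qquad\Theta_{vv'}\Theta_{xy}\le(1-2P_{\min})^4\,\Theta_{vx}\Theta_{v'y}.$$
After division by $a_va_{v'}a_xa_y$, the two sides of (2) are within $O(\delta)$ of $\Theta_{vx}\Theta_{v'y}$ and $\Theta_{vv'}\Theta_{xy}$ respectively. So (2) holds for large $h$.

*The bound passes to the parent.* For each child $v$ of $z$, put
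$$b_v=\Theta_{zv}a_v/\hat s_v\ge\theta\big((1+2\delta)R_j\big)^{-1/2}.$$
Then $a_z=\sum_vb_v$, and
$$s_z^2=\sum_v\frac{s_v^2}{\hat s_v^2}+\sum_{v\ne v'}b_vb_{v'}\le\frac d{1-2\delta}+a_z^2 .$$
Hence $s_z^2/a_z^2\le1+\frac{1+2\delta}{1-2\delta}\cdot\frac{R_j}{\lambda}\le R_{j+1}$. ■

## 7 Cutting the Leaves into Blocks

It remains to construct a blocking that is $O(1/h)$-good with probability $1-1/(2n)$. Recall that $p\le1/h^2$.

We take union bounds over $O(nN)$ events. For large $h$ this number is at most a power of $n$ whose exponent depends only on $d$ and $\theta_0$. The constant in $O(1/h)$ will therefore not depend on $C_2$. In this section, *with high probability* means with failure probability at most a sufficiently large inverse power of $n$.

The *descendants* of a root site are its copies, the sites inserted after them, and so on recursively. All sites of a column descend from the same root site. Let $F_v(b)$ be the number of sites at $v$ that descend from the first $b$ root sites. These sites form a prefix of the sequence at $v$.

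**Claim 7.1** *Let $I$ be an interval of at least $h^2$ root sites, and let $u$ be a leaf. With high probability, the descendants of $I$ suffer at most $C(ph|I|+h)\le2C|I|/h$ indels on the path to $u$.*

**Proof:** Until $|I|$ indels have occurred, each vertex on the path holds at most $2|I|$ descendants of $I$. The count up to that time is therefore dominated by $\mathrm{Bin}(4h|I|,p)$. Apply a Chernoff bound, noting that $2C|I|/h<|I|$ for large $h$. ■

Choose cut points $0=b_0<b_1<\dots<b_{3N}\le k$, and put $I_m=(b_{m-1},b_m]$ and $g_m=|I_m|$.

**Claim 7.2** *Suppose that $h^2\le g_m\le g_{m+1}\le3g_m$, and that the conclusion of Claim 7.1 holds for every $I_m$ and every leaf. Suppose also that we have integers $\hat F_u(b_m)=F_u(b_m)+O(g_m/h)$, depending only on the length of leaf $u$. Then*
$$B_{u,i}=\big(\hat F_u(b_{3i-2}),\ \hat F_u(b_{3i-1})\big],\qquad \ell_i=g_{3i-1}$$
*is an $O(1/h)$-good blocking.*

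**Proof:** The block $B_{u,i}$ differs from the set of descendants of $I_{3i-1}$ at $u$ in $O(\ell_i/h)$ sites. Each of $I_{3i-2}$ and $I_{3i}$ has at least $\ell_i/6$ descendants at $u$. So the block contains only descendants of $I_{3i-2}\cup I_{3i-1}\cup I_{3i}$, which gives the first condition.

Each block has size $\ell_i+O(\ell_i/h)$. For any leaves $u,u'$, all but $O(\ell_i/h)$ of the root sites in $I_{3i-1}$ have copies in both $B_{u,i}$ and $B_{u',i}$. This gives the second condition. ■

**Proof of Theorem 1.3:** By Lemma 6.1 and Claim 7.2, it suffices to supply the cut points and the estimates $\hat F$.

*The bounded model.* Take $g_m=\lceil ph^2b_{m-1}\rceil+h^2$ and $\hat F_u(b)=b$. Since $ph^2\le1$, we have $g_m\le g_{m+1}\le3g_m$. Claim 7.1, applied to $(0,b_m]$, gives
$$|F_u(b_m)-b_m|\le C(phb_{m-1}+phg_m+h)\le3Cg_m/h .$$
Also $b_m\le(1+ph^2)b_{m-1}+2h^2$, and so
$$b_{3N}\le6Nh^2\exp(3Nph^2).$$
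As $N=O(h^4K)$, the hypothesis of part 2 ensures that $b_{3N}\le k$.

*The uniform model.* Take $g=\lfloor k/(3N)\rfloor$ and $b_m=mg$. The observed length of leaf $u$ is $F_u(k)$, and we set $\hat F_u(b)=\lfloor bF_u(k)/k\rfloor$.

Consider an edge $e=(v,v')$. Given $F_v(b)$, the count $F_{v'}(b)$ is a sum of $F_v(b)$ independent variables in $\{0,1,2\}$. Each has mean $\mu_e=1+p_i(e)-p_d(e)$ and variance at most $2p$. By Claim 7.1, with high probability all sequences have length at most $2k$. Bernstein's inequality then gives, with high probability,
$$|F_{v'}(b)-\mu_eF_v(b)|\le C\big(\sqrt{pkh}+h\big)$$
for all edges and all $b\in\{b_1,\dots,b_{3N},k\}$.

The product of the $\mu_e$ along any downward path is at most $(1+p)^h\le2$. Let $\mu_u$ be this product from the root to $u$. Summing the errors along the path gives
$$F_u(b)=\mu_ub+O\big(h^{3/2}\sqrt{pk}+h^2\big).$$
Using this at both $b_m$ and $k$, we find that $\hat F_u(b_m)-F_u(b_m)=O(h^{3/2}\sqrt{pk}+h^2)$.

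This error is $O(g/h)$ once $g\ge h^{5/2}\sqrt{pk}+h^3$, which holds when $k\ge C(Nh^3+N^2h^5p)$. Since $N=O(h^4K)$, the hypothesis of part 1 suffices. ■
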